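# A Two-Sided Critical-Depth Law for Factored Gradient Descent with Finite Context and Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank fine-tuning (LoRA) and register-based in-context learning (ICL) both run gradient descent on two rank-$r$ factors. The depth at which this iteration leaves its plateau is known up to an additive constant when the inputs are whitened and the factors start aligned with the task. We prove such a law for vanilla descent from random, unbalanced factors, on an arbitrary well-conditioned design whose sample size may be proportional to the dimension $d$. For a task with a uniformly random input subspace, mode $i$ escapes within a bounded number of steps of
$$L_i^*=\frac{\log(\sigma_i/\lambda_i)}{2\log\big(1+2\eta\sigma_i\sqrt{\operatorname{tr}(\Sigma^2)/d}\big)},$$
where $\Sigma$ is the sample covariance and $\lambda_i$ is an explicit Gram–Schmidt overlap of the initial factors. The bound depends on neither the dimension, the sample size nor the initialization scale. It follows from an approximation of the whole learning curve, uniform in depth, by $r$ decoupled recursions. Repeated singular values are allowed, and every initialization scale from $1/d$ down to $\exp(-cd^{1/6})$ is covered, whatever the task's condition number. For $K$ Gaussian demonstrations the effective singular value is $\sigma_i\sqrt{1+d/K}$. As a result, ICL can match a converged fine-tune a constant factor below the population critical depth.

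## 1 Introduction

How much depth does a model need before it can use the demonstrations in its context? Anonymous (2026) turned this into a question about one optimizer. They showed that linear attention with $r$ register tokens executes the factored gradient descent used by LoRA, with depth counting the steps. Their main theorem locates the time at which a mode of singular value $\sigma$ and initial strength $\lambda_0$ is learned. Up to constants that do not involve $\lambda_0$, it is
$$\frac{\log(\sigma/\lambda_0)}{2\log(1+2\eta\sigma)}.\tag{1}$$

That theorem assumes factors that are balanced and already aligned with the singular vectors of the target. It also assumes either the population loss or an exact preconditioner. Under these hypotheses the iteration is a family of scalar recursions. The authors leave open the case their experiments run: vanilla descent on $K$ demonstrations from a random start. There they prove only a lower bound, whose slope does not match (1).

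**The result and its scope.** We settle this case in high dimension, for fixed rank and small initialization. The additive form of the law survives, but both of its inputs change. The singular value is multiplied by the root-mean-square eigenvalue of the design. The initial strength becomes the part of a mode's initial overlap that the stronger modes have not already used. For the population loss the result holds in every dimension and throughout the stable range $2\eta\sigma_1<1$.

**What has to be controlled.** When $K$ is proportional to $d$, the sample covariance is at constant distance from the identity. Treating it as a perturbation loses a constant factor in the escape time. Moreover, the modes escape at different times. When the first has reached size one, the last can be far smaller than the coupling between them, and smaller than the uninformative part of the initialization. An additive bound therefore requires tracking each mode to small *relative* error across all earlier transitions.

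**Contributions.**

- **A two-sided escape time without alignment or whitening.** Theorem 1 locates every transition up to constants independent of the dimension, the sample size and the initialization scale.
- **The entire learning curve.** Theorem 2 reduces the matrix iteration to $r$ one-mode recursions, with a quantitative error that is uniform in depth. It identifies the cost of a random start as the logarithm of a chi-square variable.
- **An explicit initialization range.** Entries of size $d^{-\alpha}$ suffice for any $\alpha>\sigma_1/(\sigma_1+\sigma_r)$. This exponent is sharp at rank one (Proposition 3).
- **A context-dependent critical depth.** With Gaussian demonstrations the slope of the law depends on $d/K$. The population depth (1) is therefore not a threshold below which the ICL–LoRA exchange rate must diverge (Corollary 1).

## 2 Related Work

**Solvable dynamics.** Saxe et al. (2014) decoupled the gradient flow of linear networks from an aligned start. Gidel et al. (2019) studied discrete steps under approximate commutation. Anonymous (2026) obtained the additive bound (1), which is our starting point. For whitened inputs and balanced or isotropically unbalanced factors, gradient flow has a closed form (Fukumizu, 1998; Tarmoun et al., 2021). Martin et al. (2026) use it to describe alignment and leading-order activation times at extensive rank. That formula does not apply to a fixed step size or to unwhitened inputs.

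**Small random initialization.** Ye & Du (2021) proved global convergence for asymmetric factorization. Jiang et al. (2022) proved sequential recovery of the modes, with upper bounds of the right logarithmic order. They take $\eta\lesssim\sigma_r^2/\sigma_1^3$ and an initialization exponent that grows as the spectral gap closes. Li et al. (2021) relate small initialization to greedy low-rank learning, and Jin et al. (2023) prove incremental learning under restricted isometry. These works allow overparameterization, which we do not treat, but they do not locate the discrete transitions within a bounded window. We take from Stöger & Soltanolkotabi (2021) the view of the early iterations as a power method. Separating growth rates by Gram–Schmidt is classical in the computation of Lyapunov exponents (Benettin et al., 1980).

**Anisotropic and high-dimensional data.** Atanasov et al. (2022) observed that early growth follows the input–output correlation. Watanabe et al. (2026) treat gradient flow with a scalar output and a spiked population covariance. They reduce it, uniformly in time, to two variables whose initial values match the growing mode. Our one-mode recursion is a discrete counterpart of theirs for a general spectrum. Bodin & Macris (2021) describe rank-one estimation dynamics through a spectral measure, and Han (2025) develops long-time state evolution when the sample size is large relative to the dimension. The new points here are the decoupling of several modes that escape at different times, and constants that stay bounded when $K$ is proportional to $d$.

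## 3 Problem Setup

**The iteration.** Stack $K$ examples as $X\in\mathbb R^{K\times d}$ and $Y\in\mathbb R^{K\times d'}$. Put $\Sigma=X^\top X/K$, $S=Y^\top X/K$ and $h=2\eta$. Factored descent on $B\in\mathbb R^{d'\times r}$ and $A\in\mathbb R^{r\times d}$ is
$$B_{l+1}=B_l+h(S-B_lA_l\Sigma)A_l^\top,\qquad A_{l+1}=A_l+hB_l^\top(S-B_lA_l\Sigma).\tag{2}$$
Let $\widehat W_r$ be the rank-$r$ least-squares estimator, which represents a converged fine-tune. We write $\|\cdot\|$ for the operator norm.

**Assumption 1 (Design and task).** *The matrix $\Sigma$ is fixed, with eigenvalues $t_1,\dots,t_d\in[t_-,t_+]\subset(0,\infty)$, and $d'\le C_0d$. The task is $W^*=\sum_{i\le r}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_r>0$. Here $U=(u_i)$ is any orthonormal frame and $V=(v_i)$ is a Haar-distributed one. Finally,*
$$S=W^*\Sigma+\Xi,\qquad \|\Xi\|\le\nu\le C_0d^{-1/2}.$$

No distribution is imposed on $X$. If the law of $X$ is rotation invariant, a rotation allows $V$ to be fixed instead. Section 6 treats the noisy model of Anonymous (2026), which has this form after rescaling. The error parameter in our results is
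$$\xi=\nu+\min\{\Delta,\ d^{-1/3}\},\qquad \Delta=\max_kt_k-\min_kt_k .$$
It is $O(d^{-1/3})$ for every design, and it is zero for the population loss.

**Assumption 2 (Random initialization).** *The entries of $A_0$ are independent $\mathcal N(0,\varepsilon^2)$. Either $B_0=0$, or $B_0$ is drawn independently in the same way. Both are independent of the task and the data.*

**Assumption 3 (Step size).** *One of the following holds:*

1. *$5\eta\sigma_1t_+\le1$;*
2. *$2\eta\sigma_1<1$ and $t_\pm=1\pm\Delta_0$, where $\Delta_0>0$ is a sufficiently small constant depending only on $\eta\sigma_1,\dots,\eta\sigma_r$.*

**Effective initial strengths.** Let $(\hat u_i,\hat v_i)$, $i\le r$, be the leading singular pairs of $S$, and set
$$c_i=\tfrac12\big(B_0^\top\hat u_i+A_0\hat v_i\big)\in\mathbb R^r.$$
When the $\sigma_i$ are distinct, define
$$\lambda_i=\operatorname{dist}\big(c_i,\operatorname{span}(c_1,\dots,c_{i-1})\big)^2.\tag{3}$$
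For an aligned balanced start this is the usual mode strength.

In general, call a maximal set $\mathcal I$ of indices with equal $\sigma_i$ a *group*. Project the vectors $c_i$, $i\in\mathcal I$, orthogonally to all the $c_k$ of earlier groups, and use the results as the rows of a matrix $C_{\mathcal I}$. The $\lambda_i$, $i\in\mathcal I$, are its squared singular values in decreasing order. Within a group the pairs $(u_i,v_i)$ are defined only up to a common rotation. We use the rotation selected by the initialization in Appendix B.3, Step 2. The risk does not depend on this choice.

## 4 The one-mode recursion and the infinite-depth endpoint

Let $\mathcal L$ be the space of real functions on $\{1,\dots,d\}$, with average $\langle a\rangle=d^{-1}\sum_ka(k)$ and norm $|a|=\langle a^2\rangle^{1/2}$. Regard the eigenvalues as an element $t\in\mathcal L$, and put
$$\bar t=|t|=\sqrt{\operatorname{tr}(\Sigma^2)/d}.$$

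The state of one mode is a pair $z=(b,a)\in\mathcal E=\mathbb R\oplus\mathcal L$. With singular value $\sigma$ and initial strength $\lambda$, it evolves by
$$b_{l+1}=b_l+h\langle t(\sigma-b_la_l)a_l\rangle,\qquad a_{l+1}=a_l+h\,t\,b_l(\sigma-b_la_l),\tag{4}$$
from $z_0=\sqrt\lambda\,\omega$, where $\omega=(1,t/\bar t)$. If $\Sigma=I$, then $a_l\equiv b_l$, and $b_l^2$ follows the scalar recursion $\lambda\mapsto\lambda(1+2\eta(\sigma-\lambda))^2$ behind (1).

The substitution $(z,\lambda,h)\mapsto(z/\sqrt\sigma,\lambda/\sigma,h\sigma)$ reduces (4) to $\sigma=1$, so we state its properties in that case. Both propositions below are proved in Appendix A.

**Proposition 1 (Escape of one mode).** *Let $\sigma=1$ satisfy Assumption 3. Put $\rho=\log(1+h\bar t)$, $x_l=\lambda e^{2\rho l}$ and $L=\log(1/\lambda)/(2\rho)$. There are $c,C>0$, depending only on $h$ and $t_\pm$, such that the following hold for $0<\lambda\le c$.*

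*(a) For $l\le L$, we have $|z_l|^2\le2x_l$ and $|z_l-\sqrt{x_l}\,\omega|\le Cx_l^{3/2}$.*

*(b) For all $l$, we have $c\le|z_l|/\min\{1,\sqrt{x_l}\}\le C$ and $ht_+\max\{b_l^2,|a_l|^2\}\le3/2$.*

*(c) There is a limit $z_\infty=(b_\infty,a_\infty)$ with $a_\infty\equiv1/b_\infty$, such that $ht_+\max\{b_\infty^2,a_\infty^2\}\le1-c$ and $|z_l-z_\infty|\le Ce^{-c(l-L)}$ for all $l$.*

The endpoint is handled by a local convergence statement of a standard type. We include a proof because its constants must not depend on the dimension.

**Proposition 2 (Local convergence).** *Let $t_-I\preceq\Sigma\preceq t_+I$ and $\kappa>0$. Suppose (2) starts at factors with*
$$\sigma_r(B_0),\ \sigma_r(A_0)\ge\kappa,\qquad ht_+(\|B_0\|^2+\|A_0\|^2)\le2-\kappa.$$
*There are $c,C>0$, depending only on $r,h,t_\pm,\kappa$, such that if $\varrho=\|S-B_0A_0\Sigma\|\le c$, then*
$$\|B_{l+1}-B_l\|_F+\|A_{l+1}-A_l\|_F+\|B_lA_l-\widehat W_r\|_F\le C\varrho\,e^{-cl}\qquad(l\ge0).$$

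## 5 Critical depth at finite context

Fix $r,\eta,\sigma_1,\dots,\sigma_r,t_\pm$ and $C_0$. Also fix a failure probability $p\in(0,1)$, a tolerance $\delta\in(0,1/2]$ and an exponent
$$\alpha>\frac{\sigma_1}{\sigma_1+\sigma_r}.$$
We call these the *fixed parameters*. The choice $\alpha=1$ is always allowed. Define
$$\rho_i=\log(1+2\eta\sigma_i\bar t),\qquad L_i^*=\frac{\log(\sigma_i/\lambda_i)}{2\rho_i},\qquad T_{i,\delta}=\min\{l:\ u_i^\top B_lA_lv_i\ge(1-\delta)\sigma_i\}.$$

**Theorem 1 (Two-sided escape time).** *There is $c_0>0$, depending only on the fixed parameters, with the following property. Suppose Assumptions 1–3 hold and*
$$\varepsilon\le\min\{c_0,\ d^{-\alpha}\},\qquad \xi\log^2(1/\varepsilon)\le c_0.\tag{5}$$
*Then, with probability at least $1-p$, every mode $i\le r$ satisfies*
$$\boxed{L_i^*-C_1\le T_{i,\delta}\le L_i^*+C_2}$$
*with*
$$C_1=\frac{\log(1/(1-\delta))}{2\rho_i}+1,\qquad C_2=C(\eta\sigma_i,t_-,t_+)\log(1/\delta).$$

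The rank, the spectral gaps and $p$ affect the threshold $c_0$, but not the width of the window. Theorem 1 follows from a description of the whole trajectory.

**Theorem 2 (Learning curve).** *Let $(b_{i,l},a_{i,l})$ solve (4) with parameters $(\sigma_i,\lambda_i)$. There are $c,C>0$, depending only on the fixed parameters, such that under the hypotheses of Theorem 1 the following hold with probability at least $1-p$. Put $\mathfrak e=C(\varepsilon^c+\xi\log(1/\varepsilon))$. For all $l\ge0$ and $i\le r$,*
$$\big|u_i^\top B_lA_lv_i-b_{i,l}\langle a_{i,l}\rangle\big|\le\mathfrak e,\qquad
\Big|\,\|B_lA_l-W^*\|_F^2-\sum_{j\le r}\big\langle(\sigma_j-b_{j,l}a_{j,l})^2\big\rangle\Big|\le\mathfrak e.\tag{6}$$
*For all $l\ge L_r^*$,*
$$\|B_lA_l-\widehat W_r\|_F\le Ce^{-c(l-L_r^*)}.\tag{7}$$

**Proof idea.** A Haar frame spreads almost evenly over the spectral subspaces of $\Sigma$. The data are therefore within $O(\xi)$ of a model with $r$ independent copies of the spectrum, in which (4) is exact.

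We compare the two systems in a norm that divides each column's error by the current size of its own mode. In this norm the only unstable errors are those in which a weak column picks up the growing direction of a stronger mode. A rotation of the $r$ registers removes them without changing $BA$. After these rotations the linearized dynamics is bounded uniformly in depth, through all the transitions.

The remaining obstacle is the bulk of the initialization, which has norm about $\varepsilon\sqrt d$. It is nearly orthogonal to the Krylov space generated by the task, so apart from a small noise term it acts on the signal only quadratically. Appendix B gives the proof.

**Consequences.** For the population loss, $\Sigma=I$ and $\xi=0$. Both theorems then hold in every dimension, for all sufficiently small $\varepsilon$ and all $2\eta\sigma_1<1$. In this case (6) says that a random start produces the aligned learning curve with strengths $\lambda_i$, up to $O(\varepsilon^c)$.

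The strengths have an explicit law. Suppose the $\sigma_i$ are distinct and both factors are random. Given the data, the $c_i$ are independent $\mathcal N(0,\varepsilon^2I_r/2)$ vectors. By the Bartlett decomposition, the $\lambda_i$ are independent and distributed as $\varepsilon^2\chi^2_{r-i+1}/2$. Thus
$$L_i^*\ \overset{\mathrm d}=\ \frac{\log(\sigma_i/\varepsilon^2)}{2\rho_i}+\frac{\log(2/\chi^2_{r-i+1})}{2\rho_i}.$$
The second term is the alignment cost. For the last mode its median is about $0.74/\rho_r$, whatever the rank and dimension. Anonymous (2026) measured a slope $1/\rho_r\approx3.35$ and a cost of $2.7$ steps, while this formula gives about $2.5$. The comparison is only indicative, since our constants do not certify their dimension $d=20$.

The upper limit on $\varepsilon$ cannot be dropped. At rank one, Theorem 1 permits every $\alpha>1/2$, and the law fails at scale $d^{-1/2}$.

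**Proposition 3 (Failure at scale $d^{-1/2}$).** *Let $r=1$, $\Sigma=I$, $\Xi=0$, $2\eta\sigma_1<1$, $B_0=0$ and $\varepsilon^2=\sigma_1/(2d)$. There is $c>0$ such that $T_{1,\delta}\ge L_1^*+c\log d$ with probability tending to one as $d\to\infty$.*

## 6 What context length changes

**The Gaussian model.** Take the data model of Anonymous (2026). The inputs are $\mathcal N(0,I_d)$ and $d'=d$. The task is $\Delta W^*=U^*A^*$, where $U^*$ has orthonormal columns and $A^*$ has independent $\mathcal N(0,\tau^2)$ entries. The labels carry independent Gaussian noise of fixed variance. The singular values are then close to $\tau\sqrt d$, so we set $\eta=\eta_0/(\tau\sqrt d)$. Let the initial entries have standard deviation $\varepsilon_0$, and define
$$L_K=\frac{\log(\tau\sqrt d/\varepsilon_0^2)}{2\log\big(1+2\eta_0\sqrt{1+d/K}\big)}.$$

**Corollary 1 (Critical depth with $K$ demonstrations).** *Fix $r,\tau,\eta_0$ and $b>1/4$. Let $d\to\infty$ and $K/d\to\kappa\in(1,\infty]$, with*
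$$5\eta_0(1+\kappa^{-1/2})^2<1,\qquad e^{-d^{1/7}}\le\varepsilon_0\le d^{-b}.$$
*For any sequence of depths $L$, the following limits hold in probability.*

1. *The relative risk $\|B_LA_L-\Delta W^*\|_F^2/\|\Delta W^*\|_F^2$ tends to $1$ if $L-L_K\to-\infty$, and to $0$ if $L-L_K\to+\infty$.*
2. *If $(L-L_K)/\log d\to\infty$, then $d^q\|B_LA_L-\widehat W_r\|_F\to0$ for every $q$.*

This includes the standard LoRA initialization $B_0=0$, $\varepsilon_0=d^{-1/2}$. Appendix C proves the corollary and Proposition 3.

**Parity below the population depth.** Write $L_\infty$ for $L_K$ with $d/K$ replaced by zero; this is (1). Suppose that $K=m$ satisfies the hypotheses of Corollary 1 with $\kappa<\infty$, and that $\log(1/\varepsilon_0)/\log d\to\infty$. Then
$$\frac{L_m}{L_\infty}\to\theta_\kappa=\frac{\log(1+2\eta_0)}{\log(1+2\eta_0\sqrt{1+1/\kappa})}<1 .$$
For example, $\theta_2\approx0.82$ when $\eta_0=0.05$.

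Take $L=\lfloor\theta L_\infty\rfloor$ with $\theta_\kappa<\theta<1$. With high probability, $m$ demonstrations reproduce the converged $m$-example fine-tune to superpolynomial accuracy. At the same depth, a context with $K/d\to\infty$ leaves the risk at chance. Hence the near-independence of $K$ seen in the experiments of Anonymous (2026) is an approximation for small $d/K$, and the depth at which parity is reached depends on $m$.

## 7 Discussion and Limitations

**Range of validity.** For a nonscalar design, (5) requires a large dimension or a narrow spectrum. It also bounds $\varepsilon$ from below, though every $\varepsilon\ge\exp(-cd^{1/6})$ is permitted. Some lower limit is to be expected for a formula involving only the spectrum of $\Sigma$. At rank one without noise, the exact growth rate at the origin involves $\|\Sigma v_1\|$, which fluctuates around $\bar t$. We do not claim that the exponent $1/6$ is optimal, and we do not treat $\varepsilon\to0$ on one fixed nonscalar design.

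**Step size and model.** The constant $5$ in Assumption 3 comes from a monotonicity argument. We do not know whether $2\eta\sigma_1t_+<1$ suffices for all designs. The rank is fixed and equals the number of registers, and the noise has the size it has in the model of Section 6. The statements hold with high probability rather than in expectation. Their reading as statements about ICL relies on the linear-attention construction of Anonymous (2026).

## 8 Conclusion

In high dimension, the bounded-window escape law needs neither an aligned start nor whitened inputs. The design enters the critical depth through $\operatorname{tr}(\Sigma^2)/d$, and the initialization through $r$ Gram–Schmidt overlaps. These overlaps, together with the spectra of the task and the design, determine the whole learning curve. With Gaussian demonstrations the critical depth increases with the context length, and the population law is its limit.

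## A Proofs for Section 4

We write $x\asymp y$ when $x/y$ lies between two positive constants.

### A.1 Proof of Proposition 2

Let $T=S\Sigma^{-1/2}$. Iteration (2) is gradient descent with step $h$ on
$$f=\tfrac12\|BA\Sigma^{1/2}-T\|_F^2.$$
Write $T=T_r+T_\perp$, where $T_r$ is the rank-$r$ truncated SVD, so that $\widehat W_r=T_r\Sigma^{-1/2}$. By Eckart–Young, $\|T_\perp\|\le C\varrho$. Since $B_0A_0\Sigma^{1/2}-T_r$ has rank at most $2r$, its Frobenius norm is also at most $C\varrho$.

Work in a Frobenius ball of small constant radius about $(B_0,A_0)$. Put $G=BA\Sigma^{1/2}$ and $D=G-T_r$. Then $\|D\|_F$ is small, and $\sigma_r(G),\sigma_r(T_r)\ge c$.

Let $P,Q$ project onto the column and row spaces of $G$, and let $P_r,Q_r$ do the same for $T_r$. The identity $(I-P_r)P=(I-P_r)DG^+$ and its transposed analogue give
$$\|P-P_r\|_F+\|Q-Q_r\|_F\le C\|D\|_F.$$
Now use $G=PGQ$, $T_r=P_rT_rQ_r$ and $T_\perp=(I-P_r)T_\perp(I-Q_r)$. These yield
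$$|\operatorname{tr}(D^\top T_\perp)|=|\operatorname{tr}(G^\top T_\perp)|\le C\varrho\|D\|_F^2,$$
$$\|PT_\perp\|_F+\|T_\perp Q\|_F\le C\varrho\|D\|_F,\qquad \|(I-P)D(I-Q)\|_F\le C\|D\|_F^2 .$$
The first bound gives $f-\min f=\frac12\|D\|_F^2-\operatorname{tr}(D^\top T_\perp)\asymp\|D\|_F^2$. The other two give
$$\|\nabla f\|_F\asymp\|P(D-T_\perp)\|_F+\|(D-T_\perp)Q\|_F\asymp\|D\|_F .$$

On the ball, the largest eigenvalue of the Hessian is at most
$$t_+(\|A\|^2+\|B\|^2)+\|S-BA\Sigma\|\le(2-\kappa/2)/h.$$
A step inside the ball therefore lowers $f$ by at least $(h\kappa/4)\|\nabla f\|_F^2$, and so contracts $f-\min f$ by a constant factor. By induction, $\|D_l\|_F$ and the length of step $l$ are at most $C\varrho e^{-cl}$. For small $\varrho$ the lengths sum to less than the radius, which closes the induction. ∎

### A.2 Proof of Proposition 1

Define symmetric operators on $\mathcal E$ by
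$$J(b',a')=(\langle ta'\rangle,\ tb'),\qquad \Gamma(z)(b',a')=(\langle ta^2\rangle b',\ b^2ta')\quad\text{for }z=(b,a).$$
The nonzero eigenvalues of $J$ are $\pm\bar t$, both simple. Also $J\omega=\bar t\omega$ and $|\omega|^2=2$. Recursion (4) reads
$$z_{l+1}=(I+h\sigma J-h\Gamma(z_l))z_l.$$
Here $\sigma=1$, and $ht_+<1$ in both cases of Assumption 3.

**Growth phase.** If $|z_l|^2\le2$, then $0\preceq h\Gamma(z_l)\preceq2I$, so $|z_{l+1}|\le e^\rho|z_l|$. This gives the first bound in (a). Variation of constants gives the second:
$$|z_l-\sqrt{x_l}\,\omega|\le\sum_{j<l}e^{\rho(l-1-j)}(2x_j)^{3/2}\le Cx_l^{3/2}.$$
Fix a small constant $x_*$, and let $l_1$ be the last index with $x_{l_1}\le x_*$. Then $L-l_1\le C$, and $b_l\ge\sqrt{x_l}/2$ for $l\le l_1$. Moreover $b_{l_1}\in[b_*,0.8]$ for a constant $b_*>0$.

**Case 1: $ht_+\le2/5$.** Put $s=ht$ and $s_\pm=ht_\pm$. Each $a_l$ is a polynomial in $s$, which we consider on $[s_-,s_+]$. Set
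$$e_l=1-b_la_l,\qquad g_l=b_{l+1}-b_l=\langle se_la_l\rangle,\qquad y_l=a_{l+1}-a_l=sb_le_l,$$
$$q_l=|a_l|^2-b_l^2,\qquad \pi_l=\prod_{j<l}(1-sb_j^2).$$
We prove the following by induction:

- $g_l\ge0$ and $q_l\ge0$;
- $\pi_l$ is positive and nonincreasing in $s$;
- $a_l/\pi_l$ is nonnegative and nondecreasing in $s$, and $e_l/\pi_l$ is nonincreasing in $s$.

These hold at $l=0$ for small $\lambda$. Assume them through index $l$.

*A sign inequality.* The function $e_l$ changes sign at most once, from positive to negative. Choose $s_*\in[s_-,s_+]$ with $e_l\ge0$ to its left and $e_l\le0$ to its right. For every positive nonincreasing $\phi$, we have $(\phi(s)-\phi(s_*))se_la_l\ge0$. Hence
$$\langle\phi(s)\,se_la_l\rangle\ge\phi(s_+)g_l\ge0.\tag{8}$$
Take $\phi=1/s$ and write $w=b_la_l$. Then $|w|^2\le\langle w\rangle\le|w|$, so $|w|\le1$ and $|e_l|\le1$. Since $q_l\ge0$, it follows that $b_l\le1$.

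*Propagation of the shape.* The function $\pi_{l+1}$ is now positive and nonincreasing. We have
$$\frac{a_{l+1}}{\pi_{l+1}}=\frac{a_l}{\pi_l}+\frac{sb_l}{\pi_{l+1}},\qquad \frac{e_{l+1}}{\pi_{l+1}}=\frac{e_l}{\pi_l}-g_l\frac{a_{l+1}}{\pi_{l+1}},$$
so the claims about these two ratios persist. By Cauchy–Schwarz,
$$q_{l+1}=q_l+|y_l|^2-g_l^2\ge(1-|se_l|^2)q_l\ge0.\tag{9}$$

*Propagation of $g\ge0$.* Let $\tilde e=1-b_la_{l+1}=(1-sb_l^2)e_l$. Pointwise, $\tilde e\,a_{l+1}\ge(1-sb_l^2)e_la_l$. Applying (8) with $\phi=(1-sb_l^2)/s$ gives $\langle\tilde e\,a_{l+1}\rangle\ge0$, and hence $b_l|a_{l+1}|\le1$ as before. Applying it with $\phi=1-sb_l^2$ gives
$$g_{l+1}=\langle s\tilde e\,a_{l+1}\rangle-g_l\langle sa_{l+1}^2\rangle\ge\big[1-s_+(b_l^2+|a_{l+1}|^2)\big]g_l.\tag{10}$$

To bound the bracket, let $f(b,a)=\frac12\langle s(1-ba)^2\rangle$. For $j\le l$,
$$f(b_j,a_{j+1})=f(b_j,a_j)-\langle(1-sb_j^2/2)y_j^2\rangle\le f(b_j,a_j)-\tfrac45|y_j|^2 .$$
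For $j<l$, the convex function $f(\cdot,a_{j+1})$ has derivative $-g_{j+1}\le0$ at $b_{j+1}\ge b_j$. Therefore $f(b_{j+1},a_{j+1})\le f(b_j,a_{j+1})$. Since $f(z_0)\le1/5$, summing gives $\sum_{j\le l}|y_j|^2\le1/4$.

Also $b_lg_l=\langle sw(1-w)\rangle\le1/10$. Together with (9), this gives
$$0\le|a_{l+1}|^2-b_l^2=q_l+|y_l|^2+2b_lg_l\le0.45 .$$
Since $b_l|a_{l+1}|\le1$, we conclude that
$$s_+(b_l^2+|a_{l+1}|^2)\le\tfrac25\sqrt{4+0.45^2}=0.82.\tag{11}$$
By (10), $g_{l+1}\ge0$, and the induction is complete.

*Convergence.* For $l\ge l_1$ we have $b_l\ge b_*$, and so
$$f(z_{l+1})\le f(b_l,a_{l+1})\le(1-s_-b_*^2)^2f(z_l).$$
Thus $|e_l|$ and the step lengths decay geometrically. With (11), this proves (b) and (c).

**Case 2: $h<1$ and $|t_k-1|\le\Delta_0$.** First fix $\Delta_1\in(0,1/2)$ with $h(1+\Delta_1)<1$. All constants below are uniform over $\Delta_0\le\Delta_1$.

The function $\zeta_l=a_l-b_l$ satisfies, for $l<l_1$,
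$$\zeta_{l+1}=\zeta_l-h\langle\zeta_l\rangle+hb_l(|a_l|^2-b_la_l)+O(\Delta_0|z_l|).$$
Hence $|\zeta_{l+1}|\le(1+C|z_l|^2)|\zeta_l|+C\Delta_0|z_l|$. Since $|\zeta_0|\le C\Delta_0$ and $\sum_{l\le l_1}|z_l|\le C$, we obtain $|\zeta_{l_1}|\le C\Delta_0$.

When $t\equiv1$ and $a\equiv b$, the recursion is $\varphi(b)=b(1+h(1-b^2))$. The value $\varphi(b)$ lies between $b$ and $b(2-b^2)$, so $\varphi$ maps $[b_*,1.1]$ into itself. It has no two-cycle $b\ne b'$ there. Indeed, adding and subtracting the two cycle equations would give
$$b^2-bb'+b'^2=1,\qquad b^2+bb'+b'^2=1+2/h,$$
and thus $(b-b')^2=1-1/h<0$.

Coppel's (1955) theorem states that if a continuous self-map of a compact interval has no two-cycle, every orbit converges to a fixed point. Here the only fixed point is $1$. It is attracting, because $|\varphi'(1)|=|1-2h|<1$. By compactness the convergence is uniform on the interval.

Fix a small ball about $(1,1)\in\mathcal E$. By uniform convergence and Lipschitz dependence over finitely many steps, there is a constant $n$ with the following property. For all small $\Delta_0$, the iterates $z_{l_1},\dots,z_{l_1+n}$ are within $C_n\Delta_0$ of the $\varphi$-orbit of $b_{l_1}$, and the last lies in that ball.

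Apply Proposition 2 from there, with $r=d'=1$, $B=b$, $A=a^\top/\sqrt d$, $\Sigma=\operatorname{diag}(t)$ and $S=\mathbf 1^\top\Sigma/\sqrt d$. The iterates stay near $(1,1)$ and converge geometrically to a point with $ba\equiv1$. This proves (b) and (c). ∎

## B Proof of Theorems 1 and 2

In this appendix, constants depend only on the fixed parameters, and $c_0$ in (5) is chosen last. Put
$$\ell_i=\frac{\log(1/\varepsilon)}{\rho_i},\qquad m_i(l)=\min\{1,\varepsilon e^{\rho_il}\},\qquad N=\lceil2\ell_r\rceil.$$
Then $m_1\ge\dots\ge m_r$, $\rho_i\asymp1$ and $N\asymp\log(1/\varepsilon)$. Also $\rho_i-\rho_j\ge c$ whenever $\sigma_i>\sigma_j$. A bound $\varepsilon^c$ absorbs constants and powers of $N$ on decreasing $c$.

Stack the factors as $Z=\binom{B}{A^\top}$, and write (2) as $Z_{l+1}=F(Z_l)$, where
$$F(Z)=\left[I+h\begin{pmatrix}0&S-BA\Sigma\\(S-BA\Sigma)^\top&0\end{pmatrix}\right]Z.\tag{12}$$
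For an orthogonal $r\times r$ matrix $O$, we have $F(ZO)=F(Z)O$, and $ZO$ has the same product $BA$ as $Z$.

### B.1 A nearby model in which the modes decouple

Replace $\Sigma$ by the direct sum $\bar\Sigma$ of $r$ copies of itself. Pad $V$, $S$ and $A_l$ with zeros outside the first copy. This does not alter the iteration. Let $\bar v_i$ be the vector in copy $i$ whose coordinates in an eigenbasis all equal $d^{-1/2}$, and put $\bar V=(\bar v_i)$.

**Lemma 1 (Decoupling).** *With probability at least $1-p/2$, there is an orthogonal map $\mathcal O$ of $\mathbb R^{rd}$ with*
$$\|\mathcal OV-\bar V\|_F+\|\mathcal O\bar\Sigma\mathcal O^\top-\bar\Sigma\|\le C\min\{\Delta,d^{-1/3}\}.$$

*Proof.* If $\Delta\le d^{-1/3}$, any $\mathcal O$ with $\mathcal OV=\bar V$ works. Otherwise, cut $[t_-,t_+]$ into $n=\lceil d^{1/3}\rceil$ equal intervals and discard those that contain no eigenvalue. Let $P_k$ be the spectral projector of $\bar\Sigma$ for interval $k$, and let $w_k$ be the fraction of eigenvalues in it. Put $G_k=V^\top P_kV$.

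For a uniform unit vector $x$ in the first copy, $x^\top P_kx$ has mean $w_k$ and variance $2w_k(1-w_k)/(d+2)$. Applying this to $v_i$ and to $(v_i\pm v_j)/\sqrt2$ gives
$$\mathbb E\|G_k-w_kI\|_F^2\le2r^2w_k/d.$$

Since $\bar V^\top P_k\bar V=w_kI$, the matrices $P_kV$ and $P_k\bar V(G_k/w_k)^{1/2}$ have the same Gram matrix. Some orthogonal map of the range of $P_k$ therefore sends the first to the second. Let $\mathcal O$ be the direct sum of these maps. Then $\|\mathcal O\bar\Sigma\mathcal O^\top-\bar\Sigma\|\le t_+/n$, and
$$\mathbb E\|\mathcal OV-\bar V\|_F^2=\sum_k\mathbb E\|G_k^{1/2}-\sqrt{w_k}I\|_F^2\le\sum_k\frac{\mathbb E\|G_k-w_kI\|_F^2}{w_k}\le\frac{2r^2n}{d}.$$
Markov's inequality finishes the proof. ∎

Change input coordinates by $\mathcal O$. The true data are then within $C\xi$, in operator norm, of the *decoupled data*
$$\bar\Sigma,\qquad \bar S=\sum_i\sigma_iu_i\bar v_i^\top\bar\Sigma.$$
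Let $\bar F$ be the map (12) for these data.

Identify $\mathbb Ru_i\oplus(\text{copy }i)$ isometrically with $\mathcal E$, so that $\bar v_i$ becomes the constant function $1$, and call it *block $i$*. Block $0$ is the orthogonal complement of $U$ in the output space. Write $Z_{ij}$ for the component of column $j$ in block $i$.

Let $z_{i,l}$ solve (4) with parameters $(\sigma_i,\lambda_i)$. Substitution shows that
$$\bar Z_l=\operatorname{diag}(z_{1,l},\dots,z_{r,l})$$
is an exact orbit of $\bar F$.

### B.2 Stability in relative error

For a matrix $E$ with columns $E_1,\dots,E_r$, define
$$\|E\|_{(l)}=\max_j|E_j|/m_j(l).$$

**Lemma 2 (Stability up to a rotation).** *Suppose $\lambda_i\asymp\varepsilon^2$ for all $i$. Let $l_0\le n\le N$, and suppose that for $l_0\le l<n$,*
$$Y_{l+1}=\bar F(Y_l)+P_lY_l+Q_l,\qquad \|P_l\|\le\chi,\qquad \|Q_l\|_F\le\chi\,m_r(l).$$
*Let $O_{l_0}$ be orthogonal, and let $\gamma\ge\|Y_{l_0}O_{l_0}-\bar Z_{l_0}\|_{(l_0)}+N\chi$. If $N\gamma\le c$, there are orthogonal matrices $O_l$ with*
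$$\|Y_lO_l-\bar Z_l\|_{(l)}\le C\gamma\qquad(l_0\le l\le n).$$

*Proof.* Proposition 1 gives, for all $l$,
$$|z_{i,l}|\asymp m_i(l),\qquad \Big|\frac{z_{i,l}}{|z_{i,l}|}-\frac{\omega}{\sqrt2}\Big|\le Cm_i(l)^2,\qquad |z_{i,l}-z_{i,\infty}|\le Ce^{-c(l-\ell_i)}.\tag{13}$$

*Step 1: the error recursion.* Suppose $O_l$ has been chosen. Put $E^{(l)}=Y_lO_l-\bar Z_l$ and $\gamma_l=\|E^{(l)}\|_{(l)}$, and assume $\gamma_l\le1$.

In (12), every column is multiplied by the same matrix, and that matrix is quadratic in $Z$. Taylor expansion column by column therefore gives, in the norm $\|\cdot\|_{(l+1)}$,
$$Y_{l+1}O_l=\bar Z_{l+1}+E'+O(\gamma_l^2+\chi),\qquad E'=D\bar F(\bar Z_l)E^{(l)}=O(\gamma_l).$$

Define a skew-symmetric matrix $\Theta$ as follows. When $\sigma_i>\sigma_j$ and $l+1\le\ell_i$, set
$$\Theta_{ij}=-\Theta_{ji}=-\frac{z_{i,l+1}\cdot E'_{ij}}{|z_{i,l+1}|^2}.$$
Set all other entries to zero, and let $O_{l+1}=O_le^\Theta$.

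For $i<j$ we have $|\Theta_{ij}|\le C\gamma_lm_j/m_i$. With $\mathsf m=\operatorname{diag}(m_j(l+1))$, this implies $\|\mathsf m\Theta\mathsf m^{-1}\|\le C\gamma_l$. Since $\|E\|_{(l+1)}\asymp\|E\mathsf m^{-1}\|$, expanding the exponential gives
$$E^{(l+1)}=\mathcal T_lE^{(l)}+O(\gamma_l^2+\chi),\qquad \mathcal T_lE^{(l)}:=E'+\bar Z_{l+1}\Theta.\tag{14}$$
The map $\mathcal T_l$ is linear. It is bounded from $\|\cdot\|_{(l)}$ to $\|\cdot\|_{(l+1)}$.

*Step 2: its block structure.* Define
$$\Lambda(z_i,z_j)(b,a)=\big(b_i\langle ta_ja\rangle,\ b_jb\,ta_i\big),$$
an operator of norm at most $C|z_i||z_j|$. Drop the time index. Differentiating (2) gives, for $1\le i,j\le r$,
$$E'_{ij}=\big[I+h\sigma_iJ-h\Gamma(z_j)-h\Lambda(z_i,z_i)\big]E_{ij}-h\Lambda(z_i,z_j)E_{ji},\tag{15}$$
$$E'_{0j}=(1-h\langle ta_j^2\rangle)E_{0j}.$$
Hence $\mathcal T_l$ acts separately on each $E_{0j}$, on each $E_{jj}$, and on each pair $(E_{ij},E_{ji})$ with $1\le i<j$.

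At $\bar Z_\infty$ the residual vanishes. The Hessian of the loss there is positive semidefinite and at most $t_+(\|A\|^2+\|B\|^2)$, which is at most $2/h$ by Proposition 1(c). Consequently,
$$D\bar F(\bar Z_\infty)\text{ is nonexpansive in the Frobenius norm.}\tag{16}$$

*Step 3: products of the $\mathcal T_l$ are bounded.* Let
$$\psi_l=e^{-cl}+\sum_ie^{-c|l-\ell_i|},\qquad\text{so that}\quad \sum_l\psi_l\le C.$$
For each component from Step 2, we split time into at most three intervals. On each interval we exhibit a norm, equivalent to the weighted one, that grows by at most a factor $1+C\psi_l$ per step. The changes of norm, and the steps that straddle an endpoint, cost only a constant.

Consider first $E_{jj}$ and $E_{0j}$. Before time $\ell_j$, their multipliers have norm at most $e^{\rho_j}+Cm_j^2$, while their weight $m_j$ grows by $e^{\rho_j}$. After $\ell_j$, the claim follows from (13) and (16).

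For a pair $i<j$, put $x=E_{ij}/m_j$ and $y=E_{ji}/m_i$. Write $x_+,y_+$ for their values after applying $\mathcal T_l$.

*(i) Before $\ell_i$.* The coupling in (15) has size $O(m_im_j)$, which is $O(m_i^2)$ in the weighted variables. Up to errors $C\psi_l(|x|+|y|)$, the derivative therefore maps
$$x\mapsto e^{-\rho_j}(I+h\sigma_iJ)x,\qquad y\mapsto e^{-\rho_i}(I+h\sigma_jJ)y.$$
The second map is nonexpansive. If $\sigma_i=\sigma_j$, so is the first.

If $\sigma_i>\sigma_j$, the term $\bar Z_{l+1}\Theta$ projects the new $x$ orthogonally to $z_{i,l+1}$. By (13), this is the projection onto $\omega^\perp$ up to $O(\psi_l)$. The subspace $\omega^\perp$ is invariant under the symmetric operator $I+h\sigma_iJ$, which is nonexpansive there. The same term changes $y$ by at most
$$C(m_j/m_i)^2(|x|+|y|)\le Ce^{-cl}(|x|+|y|).$$
Thus the norm $\max\{|x|,|y|\}$ works.

*(ii) Between $\ell_i$ and $\ell_j$.* Here $m_i=1$. Since $b_{i,\infty}a_{i,\infty}=\sigma_i$, we have $\Lambda(z_{i,\infty},z_{i,\infty})=\sigma_iJ$. The bracket in (15) is then $I+O(\psi_l)$, and
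$$|x_+|\le(e^{-\rho_j}+C\psi_l)|x|+C|y|.$$

The bracket acting on $E_{ji}$ is $I-h(\Gamma(z_{i,\infty})-\sigma_jJ)+O(\psi_l)$. The quadratic form of $\Gamma(z_{i,\infty})-\sigma_jJ$ at $(b,a)$ is
$$\big\langle t\,(a_{i,\infty}^2b^2+b_{i,\infty}^2a^2-2\sigma_jba)\big\rangle.$$
Because $\sigma_j\le a_{i,\infty}b_{i,\infty}$, this lies between $0$ and $2t_+\max\{a_{i,\infty}^2,b_{i,\infty}^2\}(b^2+|a|^2)$. By Proposition 1(c), the upper bound is at most $(2/h)(b^2+|a|^2)$. Hence
$$|y_+|\le(1+C\psi_l)|y|+Cm_j^2|x|,\qquad m_j^2\le\psi_l.$$
The norm $\max\{\vartheta|x|,|y|\}$ works, once $\vartheta>0$ is chosen with $e^{-\rho_j}+C\vartheta\le1$.

*(iii) After $\ell_j$.* Both weights equal one, and the action on the pair depends only on $z_i$ and $z_j$. By (13) and (16), the Euclidean norm works.

*Step 4: the nonlinear error.* Step 3 and (14) imply
$$\gamma_l\le C\Big(\gamma+\sum_{l_0\le k<l}\gamma_k^2\Big).$$
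If $N\gamma$ is small enough, induction gives $\gamma_l\le2C\gamma\le1$ for all $l\le n$. ∎

### B.3 Proof of Theorem 2

Condition on data for which Lemma 1 holds. The joint law of the vectors $c_i/\varepsilon$ is a nondegenerate Gaussian that does not depend on $d$ or on the data. With probability at least $1-p/4$, therefore,
$$|c_i|\le C\varepsilon,\qquad \lambda_i\asymp\varepsilon^2,\qquad \|Z_0\|_F\le\beta:=C\varepsilon\sqrt d.\tag{17}$$
By (5) and Assumption 1,
$$\beta^2\le C\varepsilon^{2-1/\alpha},\qquad \nu\beta\le C\varepsilon.\tag{18}$$
Note that $\alpha>1/2$, so $\beta\le\varepsilon^c$.

For the true data, put
$$H=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad M=I+hH,\qquad D_1=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad D_2=\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}.$$
Then
$$Z_{l+1}=MZ_l-hD_1Z_l(Z_l^\top D_2Z_l)-hD_2Z_l(Z_l^\top D_1Z_l).\tag{19}$$
Define the Krylov spaces
$$\mathcal K_n=\operatorname{span}(U)\oplus\operatorname{span}(V,\Sigma V,\dots,\Sigma^nV).$$
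Let $\Pi$ project onto $\mathcal K_{2N+1}$. It has rank at most $CN$ and does not depend on $Z_0$.

**Step 1: a short linear phase.** Choose a constant $R\ge1$ that bounds $\|M\|$, $\|D_k\|$ and $h\|D_k\|$. Let $l_0=\lceil\theta\log(1/\varepsilon)\rceil$, where the constant $\theta>0$ is so small that
$$l_0\le\ell_1/2,\qquad R(3R)^{3l_0}\beta^2\le1.$$
Induction in (19) gives, for $l\le l_0$,
$$\|Z_l\|_F\le(3R)^l\beta\le\varepsilon^c,\qquad \|Z_l^\top D_kZ_l\|\le(3R)^{-l_0}.$$
Unrolling (19) then gives
$$Z_{l_0}=M^{l_0}Z_0+\sum_wwZ_0K_w,\qquad \|w\|\le R^{l_0},\qquad \|K_w\|\le(3R)^{-l_0}.$$
The sum is over the $3^{l_0}-1$ other words of length $l_0$ in $M,-hD_1,-hD_2$. The words do not depend on $Z_0$.

Let $p_k=(\hat u_k,\hat v_k)$, and let $\hat P$ project onto $\operatorname{span}(p_1,\dots,p_r)$. The singular values $\hat s_k$ of $S$ satisfy $h\hat s_1\le2$, and $\hat s_k\le\nu$ for $k>r$. Thus
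$$\|(I-\hat P)M^{l_0}\|\le(1+h\nu)^{l_0}\le C.$$

Put $\Omega=Z_{l_0}-\hat PM^{l_0}Z_0$. On the event (17), $\|\Omega\|_F\le C\beta$ and
$$\|\Pi\Omega\|_F\le\|\Pi(I-\hat P)M^{l_0}Z_0\|_F+(3R)^{-l_0}\sum_w\|\Pi wZ_0\|_F .$$
The right side has expectation at most $C\varepsilon\sqrt N$. After discarding a further event of probability $p/4$, we have $\|\Pi\Omega\|_F\le C\varepsilon\sqrt N$. The rest of the proof is deterministic.

Split $Z_{l_0}=Y_{l_0}+Z^\perp_{l_0}$, where
$$Y_{l_0}=\sum_{k\le r}(1+h\hat s_k)^{l_0}p_kc_k^\top+\Pi\Omega,\qquad Z^\perp_{l_0}=(I-\Pi)\Omega.$$

**Step 2: the initial strengths.** Let $o_j$, $j\in\mathcal I$, be the right singular vectors of $C_{\mathcal I}$. Taken over all groups, they form an orthogonal matrix $O_{l_0}$. For $j\in\mathcal I$, the vector $o_j$ is orthogonal to the $c_k$ of all earlier groups, and
$$\sum_{k\in\mathcal I}p_k\,c_k^\top o_j=\sqrt{\lambda_j}\,\tilde p_j.$$
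The $\tilde p_j$ are orthogonal, have norm $\sqrt2$, and span the same space as the $p_k$, $k\in\mathcal I$.

The symmetric dilation of $\bar S$ has positive eigenvalues $\sigma_k\bar t$. The corresponding eigenvector $\omega_k$ is $\omega$ placed in block $k$. Weyl's inequality gives $|\hat s_k-\sigma_k\bar t|\le C\xi$. By the Davis–Kahan theorem, the spectral projectors of the two dilations for each group differ by at most $C\xi$. Hence $(\tilde p_j)_{j\in\mathcal I}$ is within $C\xi$ of an orthogonal transform of $(\omega_j)_{j\in\mathcal I}$.

Apply that transform to the pairs $(u_j,v_j)$ and to the corresponding copies. It preserves $W^*$, $\bar\Sigma$, $\bar S$ and the bound in Lemma 1. This is the choice of singular vectors announced in Section 3. We may now assume $|\tilde p_j-\omega_j|\le C\xi$.

In $Y_{l_0}o_j$, the later groups contribute at most $Ce^{-cl_0}m_j(l_0)$. The term $\Pi\Omega$ contributes at most $C\sqrt Ne^{-\rho_rl_0}m_j(l_0)$. Proposition 1(a) gives
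$$z_{j,l_0}=\sqrt{\lambda_j}e^{\rho_jl_0}\omega+O(m_j(l_0)^3),\qquad m_j(l_0)^2\le\varepsilon.$$
Combining these estimates,
$$\|Y_{l_0}O_{l_0}-\bar Z_{l_0}\|_{(l_0)}\le CN\xi+\varepsilon^c.\tag{20}$$

**Step 3: the bulk of the initialization.** Along the true orbit, define the linear maps
$$\mathcal D_l(E)=E-hD_1E(Z_l^\top D_2Z_l)-hD_2E(Z_l^\top D_1Z_l).$$
Thus $Z_{l+1}=\mathcal D_l(Z_l)+hHZ_l$. For $l\ge l_0$, set
$$Z^\perp_{l+1}=\mathcal D_l(Z^\perp_l),\qquad Y_l=Z_l-Z_l^\perp.$$
We prove by induction on $n\le N$ that there are orthogonal matrices $O_l$ with
$$\|Y_lO_l-\bar Z_l\|_{(l)}\le C\gamma,\qquad \|Z_l^\perp\|_F\le\|Z_{l_0}^\perp\|_F\qquad(l_0\le l\le n),\tag{21}$$
where $\gamma=CN\xi+\varepsilon^c$. By (5), $N\gamma$ is as small as we wish. The case $n=l_0$ is (20).

Assume (21) for some $n<N$. By Proposition 1(b), and by Step 1 for $l<l_0$,
$$ht_+\max\{\|A_l\|^2,\|B_l\|^2\}\le2\qquad(l\le n).$$
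Each $\mathcal D_l$ with $l\le n$ is therefore symmetric with spectrum in $[-1,1]$, and so nonexpansive in the Frobenius norm. This extends the second bound in (21) to $n+1$.

The matrices $D_1,D_2$ map $\mathcal K_k$ into $\mathcal K_{k+1}$. Being symmetric, they also map $\mathcal K_{k+1}^\perp$ into $\mathcal K_k^\perp$. The matrix $H$ is within $\nu$ of the dilation of $W^*\Sigma$, which has range in $\mathcal K_1$ and vanishes on $\mathcal K_1^\perp$. For $l_0\le l\le n$, these facts have two consequences.

- The columns of $Z_l^\perp$ are orthogonal to $\mathcal K_{N+1}$. In particular, $\|HZ_l^\perp\|_F\le C\nu\beta$.
- The matrix $Z_l$ is within $\beta+Cl\nu$ of a matrix with columns in $\mathcal K_l$. Indeed, this holds at time zero, the maps $\mathcal D_k$ do not enlarge the remainder, and each term $hHZ_k$ adds at most $C\nu$ to it.

It follows that $\|Z_l^\top D_kZ_l^\perp\|\le C\beta(\beta+N\nu)$. Expanding $Y_l=Z_l-Z_l^\perp$ then gives
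$$\|Y_l^\top D_kY_l-Z_l^\top D_kZ_l\|\le C\beta(\beta+N\nu).$$

Now $Y_{l+1}=\mathcal D_l(Y_l)+hHY_l+hHZ_l^\perp$ and $\|Y_l\|_F\le Cm_1(l)$. Using (18), we obtain
$$Y_{l+1}=F(Y_l)+Q_l,\qquad \|Q_l\|_F\le C\big(m_1(l)\beta^2+N\varepsilon\big).$$

Concavity of the logarithm gives $\rho_r/\rho_1\ge\sigma_r/\sigma_1$. The ratio $m_1/m_r$ is largest at time $\ell_1$, so it never exceeds $\varepsilon^{\sigma_r/\sigma_1-1}$. Therefore
$$\frac{\|Q_l\|_F}{m_r(l)}\le C\varepsilon^{\,1+\sigma_r/\sigma_1-1/\alpha}+CNe^{-\rho_rl_0}\le\varepsilon^c.$$
The first exponent is positive precisely because $\alpha>\sigma_1/(\sigma_1+\sigma_r)$.

Finally, (12) and Lemma 1 give $F(Y_l)=\bar F(Y_l)+P_lY_l$ with $\|P_l\|\le C\xi$. These bounds on $P_l$ and $Q_l$ use only that the first quantity in (21) is small, not the value of its constant. Lemma 2, with $\chi=C\xi+\varepsilon^c$, therefore extends (21) to $n+1$ without increasing that constant.

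**Step 4: all depths.** Let $\bar B_l,\bar A_l$ be the factors of $\bar Z_l$. By (21),
$$\|B_lA_l-\bar B_l\bar A_l\|_F\le CN\xi+\varepsilon^c\tag{22}$$
for $l_0\le l\le N$. For $l<l_0$, both products are at most $\varepsilon^c$, so (22) holds there too.

At time $N$, (13) puts $\bar Z_N$, and every later $\bar Z_l$, within $\varepsilon^c$ of $\bar Z_\infty$. By Proposition 1(c), Proposition 2 applies from $Z_N$, with $\varrho\le CN\xi+\varepsilon^c$. All later iterates stay within $C\varrho$ of $Z_N$. Thus (22) holds for every $l$.

For the decoupled orbit,
$$u_i^\top\bar B_l\bar A_l\bar v_i=b_{i,l}\langle a_{i,l}\rangle,\qquad \Big\|\bar B_l\bar A_l-\sum_j\sigma_ju_j\bar v_j^\top\Big\|_F^2=\sum_j\langle(\sigma_j-b_{j,l}a_{j,l})^2\rangle.$$
Together with (22) and Lemma 1, these identities prove (6).

By (13) and (21), Proposition 2 also applies from time $\lceil\ell_r\rceil+n_0\le N$, for a large constant $n_0$. Since $|L_r^*-\ell_r|\le C$ and the iterates are bounded, this proves (7). ∎

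### B.4 Proof of Theorem 1

Work on the event of Theorem 2. By (5), $\mathfrak e$ is as small as we wish once $c_0$ is small.

*Lower bound.* We may suppose $T=T_{i,\delta}\le L_i^*$. By (6) and Proposition 1(a),
$$(1-\delta)\sigma_i-\mathfrak e\le b_{i,T}\langle a_{i,T}\rangle\le\tfrac12|z_{i,T}|^2\le\sigma_ie^{2\rho_i(T-L_i^*)}.$$
For small $\mathfrak e$, the left side is at least $(1-\delta)\sigma_ie^{-2\rho_i}$. Taking logarithms gives $T\ge L_i^*-C_1$.

*Upper bound.* Proposition 1(c) gives
$$|b_{i,l}\langle a_{i,l}\rangle-\sigma_i|\le C\sigma_ie^{-c(l-L_i^*)},$$
where now $c$ and $C$ depend only on $\eta\sigma_i$ and $t_\pm$. The right side is at most $\delta\sigma_i/2$ at some integer $l\le L_i^*+C'\log(1/\delta)$. If $\mathfrak e\le\delta\sigma_i/2$, then (6) gives $T_{i,\delta}\le l$. ∎

## C Proofs of the consequences

### C.1 Proof of Corollary 1

Divide the labels by $\tau\sqrt d$ and the factors by $(\tau\sqrt d)^{1/2}$. The step size becomes $\eta_0$, and the initialization scale becomes $\varepsilon=\varepsilon_0(\tau\sqrt d)^{-1/2}$.

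Write $A^*=(A^*A^{*\top})^{1/2}V^\top$. The frame $V$ is Haar-distributed and independent of $A^*A^{*\top}$, and
$$(A^*A^{*\top})^{1/2}/(\tau\sqrt d)=I+O_P(d^{-1/2}).$$
Take $W^*=U^*V^\top$, so that every $\sigma_i$ equals one.

The singular values of a $K\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt K$ with probability at least $1-2e^{-cx^2}$ (Vershynin, 2018, Section 7.3). Hence, with probability tending to one, the spectrum of $\Sigma$ lies in a fixed interval $[t_-,t_+]\subset(0,\infty)$ with $5\eta_0t_+\le1$. Conditionally on $X$, the same bound shows that label noise contributes $O_P(K^{-1/2})$ in operator norm to the rescaled $S$.

Thus $\|\Xi\|=O_P(d^{-1/2})$, through bounds that do not involve $V$. Conditioning on the remaining data, Assumption 1 holds with probability as close to one as we like, provided $C_0$ is large.

Condition (5) holds for large $d$ with any $\alpha\in(1/2,b+1/4)$, since $\xi\log^2(1/\varepsilon)=O(d^{-1/3+2/7})$.

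Next, $\mathbb E\,\bar t^{\,2}=1+(d+1)/K$. The quantity $\bar t^{1/2}$ equals $(dK^2)^{-1/4}$ times the Schatten $4$-norm of $X$, and that norm is $1$-Lipschitz in $X$. Gaussian concentration gives
$$\bar t^{\,2}=1+d/K+O_P(d^{-3/4}).$$
With (17), it follows that $L_i^*=L_K+O_P(1)$ for every $i$.

Part 1 now follows from (6) and Proposition 1(a),(c). Part 2 follows from (7), because undoing the rescaling multiplies the error by only $\tau\sqrt d$. The failure probability was arbitrary, so the limits hold in probability. ∎

### C.2 Proof of Proposition 3

Drop the mode index. The factor $B_l$ remains a multiple $b_lu$ of $u$. Put $a_l=A_lv$ and $q_l=\|A_l\|^2-a_l^2$. For $y_l=(b_l,a_l)^\top$, iteration (2) is exactly
$$y_{l+1}=\begin{pmatrix}1-h(a_l^2+q_l)&h\sigma\\h\sigma&1-hb_l^2\end{pmatrix}y_l,\qquad q_{l+1}=(1-hb_l^2)^2q_l.$$
Here $|y_0|^2=4\lambda$, $q_0=\sigma/2+o_P(1)$ and $L^*=\log d/(2\rho)+O_P(1)$.

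Escape requires $a_lb_l\ge\sigma/2$, and hence $|y_l|^2\ge\sigma$. Suppose $q_0\le\sigma$. Until $|y_l|^2$ reaches $\sigma$, the sequence $q_l$ is nonincreasing and the diagonal entries lie in $[-1,1]$. The matrix then has norm at most $e^\rho=1+h\sigma$.

For $l\le L^*/2$, this gives $|y_l|^2\le4\sqrt{\lambda\sigma}=O_P(d^{-1/2})$, and therefore $q_l=\sigma/2+o_P(1)$ uniformly. Throughout that interval the norm of the matrix is
$$1+\frac{\sqrt{17}-1}{4}\,h\sigma+o_P(1),$$
which is smaller than $e^\rho$ by a constant.

With probability tending to one, it follows that $|y_l|\le C\sqrt\sigma\,e^{-cL^*}e^{\rho(l-L^*)}$ from time $L^*/2$ until $|y_l|^2$ first reaches $\sigma$. This cannot happen before time $L^*+c'\log d$. ∎
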